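# Bootstrap resample sizes for monotone statistics with applications to anomaly detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrap is often applied to statistics about which little is known except that they increase with the data. In this paper, the resample sizes for which monotonicity alone makes the bootstrap valid are determined. If $m$ points are drawn with replacement from $r$ real observations with a continuous law, the bootstrap is valid for every monotone statistic if and only if $m=o(r/\sqrt{\log r})$. For bivariate data the condition is $m=o(r/(\log r)^{7/4})$, and in dimension $d\ge3$ it is $m=o(r^{2d/(3d-2)})$. These thresholds follow from matching finite-sample bounds on the worst-case error. Subsequently, exact thresholds are found for statistics chosen after seeing the data. Finally, the results are applied to the calibration of anomaly alarms.

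## 1 Introduction

Kumar and Srivastava [9] justify their bootstrap prediction intervals by a general transfer principle [9, Lemma A.1]. It says that if two distribution functions are uniformly close, then so are the distribution functions of any continuous statistic of samples drawn from them. Applied to the empirical distribution, such a principle validates the bootstrap with no differentiability and no limit law.

Continuity is not enough for this. The uniform laws on $[0,1]$ and on $\{1/k,\dots,1\}$ are at uniform distance $1/k$. Yet the distance from an observation to a compact set of irrationals of measure $1/2$ vanishes with probability $1/2$ under the first law and never under the second.

The principle does hold for *monotone* statistics of $m$ real observations, at the cost of a factor $m$. Such statistics are natural in anomaly detection. For instance, the fraction of anomalous time, by which aircraft are ranked in [9], is monotone in the anomaly scores. This raises two questions: (i) How large can a resample be if the bootstrap is to be valid for every monotone statistic? (ii) What changes if the statistic is chosen using the same data?

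**1.1 Previous work** We recall what is known about resampling general statistics, and then the results on monotone functions related to our proofs.

**1.1.1 Resampling** Politis and Romano [11] showed that sampling $m=o(r)$ of $r$ observations *without* replacement needs essentially no regularity. Sampling with replacement inherits this property when $m=o(\sqrt r)$, because the resample then has no ties with high probability [1, 12]. For arbitrary statistics that range is sharp, since a statistic may report whether a tie occurred.

Bickel, Götze and van Zwet [1] reach $m=o(r)$ by assuming that ties have a negligible effect on the statistic. Particular non-smooth statistics have been treated individually, for example in [14, 16]. We know of no result beyond $m=o(\sqrt r)$ for the class of monotone statistics.

**1.1.2 Monotone functions** The discrepancy of a random sample over upper sets was determined in the plane by Shor [15], Leighton and Shor [10], and Rhee and Talagrand [13]. Higher dimensions are treated by Dudley [3] and Han [5].

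Normalizing monotone functions by their variance produces additional logarithms. This is familiar from the Grenander estimator [4] and isotonic regression [2, 6]. We borrow from the latter literature the use of dyadic boxes that shrink towards the corners of the cube.

**1.2 Contribution** In this paper, both questions are answered in every dimension. The worst-case bootstrap error over monotone statistics is determined up to constants for all $1\le m\le r$ (Theorem 4.1). On the line it is
$$\min\Big\{1,\ \sqrt{m/r}+(m/r)\sqrt{\log em}\Big\}.$$
The threshold for statistics chosen from the data is found in Theorem 4.2. Table 1 lists the resulting conditions.

| Dimension | Statistic fixed in advance | Statistic chosen from the data |
|---|---|---|
| $d=1$ | $m=o(r/(\log r)^{1/2})$ | $m=o(r/\log r)$ |
| $d=2$ | $m=o(r/(\log r)^{7/4})$ | $m=o(r/(\log r)^{7/2})$ |
| $d\ge3$ | $m=o(r^{2d/(3d-2)})$ | $m=o(r^{2/d})$ |

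Table 1: Necessary and sufficient conditions for validity over all monotone statistics, under (2.1).

For fixed statistics, monotonicity thus extends the range $o(\sqrt r)$ beyond $r^{2/3}$ in every dimension. The customary condition $m=o(r)$ is nevertheless insufficient, even for continuous, symmetric, monotone statistics of real data.

Section 2 states the problem, and Section 3 develops the tools. The main theorems are proved in Section 4 and applied to anomaly detection in Section 5. Section 6 concludes. The empirical process estimates are proved in Appendix A.

## 2 Preliminaries

Let $X_1,\dots,X_r$ be iid with law $P$ on $\mathcal X=(0,1)^d$. Assume that $P$ has a density $f$ with
$$1/b\le f\le b.\tag{2.1}$$
The problem is invariant under strictly increasing changes of the coordinates. On the line, (2.1) therefore amounts to assuming a continuous distribution. Other laws are discussed in Section 4.4.

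**2.1 Notation** All sets and functions are Borel. A function on $\mathcal X^m$ is *monotone* if it is nondecreasing in each of its $md$ real arguments. An *upper set* is a set whose indicator is monotone. We write $Qg=\int g\,dQ$, $Q^m$ for the product measure, and $P_k$ for the empirical measure of $k$ iid draws from $P$. For distribution functions, $d_\infty(F,G)=\sup_t|F(t)-G(t)|$.

Constants, including those implied by $\asymp$, are positive and depend only on $d$ and $b$. The values of $c$ and $C$ may change between lines. For $u\ge1$, define
$$\rho(u)=\begin{cases}1,&d=1,\\(\log eu)^{3/4},&d=2,\\u^{1/2-1/d},&d\ge3,\end{cases}\qquad
\kappa(u)=\begin{cases}(\log eu)^{1/2},&d=1,\\(\log eu)^{7/4},&d=2,\\u^{1/2-1/d},&d\ge3.\end{cases}$$
Set $\rho(u)=1$ for $u<1$. With $\eta=1/(d+2)$, we have
$$\rho(au)\le Ca^{1/2-\eta}\rho(u)\qquad(a\ge1).\tag{2.2}$$

**2.2 Problem statement** For $h:\mathcal X^m\to\mathbb R$, the true and bootstrap distribution functions are
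$$G_h(t)=P^m\{h\le t\},\qquad\hat G_h(t)=P_r^m\{h\le t\}.$$
Our goal is to determine when the errors
$$\mathcal E(m,r)=\sup_h\mathbb E\,d_\infty(\hat G_h,G_h),\qquad\mathcal S(m,r)=\mathbb E\sup_hd_\infty(\hat G_h,G_h)$$
tend to zero. Both suprema are over all monotone $h$.

Suprema of empirical discrepancies over upper sets are measurable, since they reduce to finite maxima over the upper or lower sets generated by sample points. The only other random supremum we use is given a measurable majorant in Lemma A.2.

## 3 Monotone statistics

In this section, we prove a transfer inequality, construct the functions used in the lower bounds, and describe the ties in a resample.

**3.1 Transfer inequality** For a probability measure $Q$ on $\mathcal X$, let
$$\omega_s(Q)=\sup\{|Qg-Pg|:\ g:\mathcal X\to[0,1]\text{ monotone},\ \operatorname{Var}_Pg\le1/s\}.$$
Lemma A.2 shows that
$$\mathbb E\,\omega_s(P_k)\le C\kappa(n)/\sqrt{ks}\qquad(1\le k,s\le n).\tag{3.3}$$

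Let $\phi:\mathcal X^m\to[0,1]$ be monotone and symmetric. For $0\le i<m$, fix $x_1,\dots,x_i$ and put
$$g_i(x)=P^{m-i-1}\phi(x_1,\dots,x_i,x,\cdot).\tag{3.4}$$
This function is monotone. For $Y_1,\dots,Y_{m-i}$ iid from $P$, the sum $\sum_a(g_i(Y_a)-Pg_i)$ is the orthogonal projection of $\phi(x_1,\dots,x_i,Y_1,\dots,Y_{m-i})$ onto the centered additive functions [7]. Hence $(m-i)\operatorname{Var}_Pg_i\le1$, and
$$|Qg_i-Pg_i|\le\omega_{m-i}(Q)\quad\text{for every }Q.\tag{3.5}$$
In particular, (3.5) holds when $Q$ depends on $x_1,\dots,x_i$.

**LEMMA 3.1.** *For every monotone $\phi:\mathcal X^m\to[0,1]$ and every $Q$,*
$$|Q^m\phi-P^m\phi|\le\sum_{s=1}^m\omega_s(Q).$$

*Proof.* Averaging $\phi$ over permutations of its arguments preserves monotonicity and both integrals. We may therefore assume that $\phi$ is symmetric. Replace $P$ by $Q$ in one argument at a time, as in Lindeberg's method, and apply (3.5). ∎

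On the line, $\omega_s(Q)$ is at most the uniform distance between the two distribution functions. This gives the factor $m$ mentioned in the introduction.

**3.2 Extremal functions** The next lemma supplies monotone functions with a large discrepancy and a common envelope bounded in $L_2(P)$.

**LEMMA 3.2.** *There are constants $n_0$ and $\theta\in(0,1/4)$ with the following property. For each $n\ge n_0$ there are a function $\Gamma$ with $P\Gamma^2\le16b$ and a class $\mathcal G_n$ of monotone functions $0\le g\le\Gamma$, such that*
$$\Psi(k)=\mathbb E\sup_{g\in\mathcal G_n}(P_k-P)g$$
*is nonincreasing, $\Psi(n)\asymp\kappa(n)/\sqrt n$, and $\Psi(k)\ge2\Psi(n)$ for $k\le3\theta n$.*

*Proof.* Put $J=1+\lfloor(\log_2n)/(2d)\rfloor$ if $d\le2$, and $J=1$ otherwise. Cut $(0,1)$, from left to right, into intervals with lengths proportional to $2^{-1},\dots,2^{-J}$. Their products form $J^d$ boxes $B_j$, with volumes $v_j\ge2^{-d}n^{-1/2}$. Let $\mathcal G_n$ consist of the functions
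$$g=J^{-d/2}\sum_jv_j^{-1/2}(3+1_{U_j})1_{B_j},$$
where the $U_j$ are arbitrary upper sets.

If $x\le x'$ lie in different boxes, the box of $x'$ has at most half the volume of the box of $x$. Since $3\sqrt2>4$, each $g$ is monotone. The envelope $\Gamma=4J^{-d/2}\sum_jv_j^{-1/2}1_{B_j}$ satisfies $P\Gamma^2\le16b$.

The measure $P_{k+1}$ is the average of its leave-one-out versions, so $\Psi$ is nonincreasing by Jensen's inequality. The sets $U_j$ can be optimized separately, and the term with coefficient $3$ has mean zero. For large $n$ and $n^{3/4}\le k\le n$, Lemma A.1 therefore gives
$$\Psi(k)\asymp\frac{J^{-d/2}}{\sqrt k}\sum_j\rho(kv_j)\asymp\frac{J^{d/2}\rho(k)}{\sqrt k}.$$
Here we used $kv_j\ge2^{-d}n^{1/4}$ for $d\le2$, and $v_j=1$ for $d\ge3$.

Thus $\Psi(n)\asymp\kappa(n)/\sqrt n$. By (2.2), also $\Psi(k)\ge c(n/k)^\eta\Psi(n)$ in this range. Choose $\theta$ small, then $n_0$ large, and take $k=\lceil3\theta n\rceil$. ∎

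**3.3 Bootstrapping** Write the resample as $X_i^*=X_{I_i}$, where the $I_i$ are independent and uniform on $\{1,\dots,r\}$. For a partition $\Pi$ of $\{1,\dots,k\}$, form $X^\Pi\in\mathcal X^k$ by drawing one independent value from $P$ for each block and repeating it throughout that block. Let $W(\Pi)$ be the sum of the squared block sizes.

Define a Markov chain $(\Pi_t)$, starting from the partition $\Pi_0$ into singletons. At each step, give the blocks independent uniform labels in $\{1,\dots,r\}$ and merge those with equal labels. Then $X^{\Pi_1}$ has the unconditional law of $(X_1^*,\dots,X_k^*)$. Further steps describe the iterated bootstrap, or equivalently the Wright–Fisher genealogy. Two given blocks merge with probability $1/r$, so
$$\mathbb E[W(\Pi_{t+1})\mid\Pi_t]\le W(\Pi_t)+k^2/r.\tag{3.6}$$

Let $L$ be the number of blocks lost in one step from a partition with $l\le r$ blocks, and put $\mu=\binom l2/r$. Then
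$$\mu/2\le\mathbb EL\le\mu,\qquad\operatorname{Var}L\le2\mu.\tag{3.7}$$
Indeed, $\mathbb EL=\sum_{i=0}^{l-1}\{1-(1-1/r)^i\}$. Redrawing one label changes $L$ by at most one, and does so with probability at most $2(l-1)/r$. The variance bound follows from the Efron–Stein inequality.

If $q\ge\max(1,\mu)$, the Cauchy–Schwarz inequality gives
$$(\mathbb EL)^2\le\mathbb E\min(L,q)\cdot\mathbb E(L+L^2/q)\le4\mu\,\mathbb E\min(L,q).$$
Consequently,
$$\mathbb E\min(L,q)\ge\mu/16.\tag{3.8}$$

## 4 Bootstrap error

The error $\hat G_h-G_h$ has two components: (i) the sampling error $\hat G_h-\mathbb E\hat G_h$, and (ii) the bias $\mathbb E\hat G_h-G_h$, which is caused by ties. Define
$$\mathcal B(m,r)=\sup_\phi|\mathbb E\phi(X_1^*,\dots,X_m^*)-P^m\phi|,$$
where $\phi:\mathcal X^m\to[0,1]$ is monotone. By integration over level sets, it suffices to consider indicators of upper sets. Hence
$$\mathcal B(m,r)=\sup_hd_\infty(\mathbb E\hat G_h,G_h)\le\mathcal E(m,r).$$
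Since $\phi$ may ignore some arguments, $\mathcal B$ is nondecreasing in $m$.

**4.1 Error components** We bound each component from above and below, for $1\le m\le r$.

**4.1.1 Sampling error** For every statistic $h$, monotone or not,
$$\mathbb E\,d_\infty(\hat G_h,\mathbb E\hat G_h)\le C\sqrt{m/r}.\tag{4.9}$$
The argument is standard [1, 11]. Conditioning on the pattern of ties among the $I_i$ expresses $\hat G_h$ as a mixture of U-statistics of orders $k\le m$, with nonrandom weights. By Hoeffding's representation [8], each is an average of empirical distribution functions of $\lfloor r/k\rfloor$ iid variables. The triangle and Dvoretzky–Kiefer–Wolfowitz inequalities give (4.9).

Conversely, take an upper set $U$ with $P(U)=p=1/(2m)$. Let $h=\max_i1_U(x_i)$ and $\hat p=P_r(U)$. The derivative of $(1-t)^m$ has magnitude at least $m/e$ on $[0,2p]$, so
$$d_\infty(\hat G_h,G_h)=|(1-\hat p)^m-(1-p)^m|\ge e^{-1}m\min(|\hat p-p|,p).$$
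The binomial variable $r\hat p$ has variance $\sigma^2\ge1/4$ and fourth central moment at most $3\sigma^4+\sigma^2\le7\sigma^4$. By the Paley–Zygmund inequality, $|\hat p-p|\ge c/\sqrt{mr}$ with probability at least $c$. Thus
$$\mathcal E(m,r)\ge c\sqrt{m/r}.\tag{4.10}$$

**4.1.2 Upper bound on the bias** We replace one draw at a time, conditioning only on the observations already drawn.

**LEMMA 4.1.** $\mathcal B(m,r)\le Cm\kappa(m)/r$.

*Proof.* Both laws are exchangeable, so we may assume that $\phi$ is symmetric. Define $g_i$ by (3.4), with $X_1^*,\dots,X_i^*$ as the fixed arguments. Telescoping gives
$$\mathbb E\phi(X_1^*,\dots,X_m^*)-P^m\phi=\sum_{i=0}^{m-1}\mathbb E[g_i(X_{i+1}^*)-Pg_i].$$
The term $i=0$ vanishes. For $i\ge1$, suppose that $I_1,\dots,I_i$ take $k$ distinct values. Let $\nu$ be the empirical measure of the corresponding $k$ observations, each counted once. Given these indices and observations, $X_{i+1}^*$ has law
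$$\frac kr\,\nu+\Big(1-\frac kr\Big)P.$$
The $i$th term therefore equals $\mathbb E[(k/r)(\nu-P)g_i]$.

Given the indices alone, $\nu$ is distributed as $P_k$. By (3.5) and (3.3), the absolute value of the term is at most
$$\mathbb E\Big[\frac kr\,\omega_{m-i}(\nu)\Big]\le\frac{C\kappa(m)}r\sqrt{\frac i{m-i}}.$$
The square roots sum to at most $2m$. ∎

**4.1.3 Lower bound on the bias** We first show that a monotone event can detect a number of ties of order $m/\kappa(m)$.

**LEMMA 4.2.** *Let $m\ge n_0$, and let $q$ be an integer with $1\le q\le\theta m$. There are an integer $k$ with $2\theta m+q\le k\le m$ and an upper set $A\subset\mathcal X^k$ such that*
$$P^k(A)\le\varepsilon,\qquad\Pr\{X^\Pi\notin A\}\le\varepsilon\,W(\Pi)/m$$
*for every partition $\Pi$ with at most $k-q$ blocks. Here $\varepsilon=C_1\{m/(q\kappa(m))\}^2$ for a constant $C_1$.*

*Proof.* Use Lemma 3.2 with $n=m$. Follow the sequence $m,m-q,m-2q,\dots$ until it first falls to $3\theta m$ or below. This takes at most $m/q$ steps and ends above $2\theta m$. Along the way, $\Psi$ increases by at least $\Psi(m)$. Hence some step, from $k$ to $k-q$, satisfies
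$$\Psi(k-q)-\Psi(k)\ge\Delta:=\frac qm\Psi(m)\asymp\frac{q\kappa(m)}{m^{3/2}}.$$
Define the monotone statistic and upper set
$$T(x)=\sup_{g\in\mathcal G_m}\frac1k\sum_{i=1}^k\{g(x_i)-Pg\},\qquad A=\{T>\Psi(k)+\Delta/2\}.$$

If $\Pi$ has block sizes $w_1,\dots,w_l$, then
$$T(X^\Pi)=\sup_{g\in\mathcal G_m}\sum_{a=1}^l\frac{w_a}k\{g(Y_a)-Pg\},$$
with $Y_1,\dots,Y_l$ iid from $P$. Its expectation is a symmetric convex function of the weights, so it is smallest when they are equal. For $l\le k-q$, this gives
$$\mathbb ET(X^\Pi)\ge\Psi(l)\ge\Psi(k)+\Delta.$$

For any $\Pi$, replacing $Y_a$ by $Y_a'$ changes $T(X^\Pi)$ by at most $(w_a/k)\max\{\Gamma(Y_a),\Gamma(Y_a')\}$. By the Efron–Stein inequality,
$$\operatorname{Var}T(X^\Pi)\le16b\,W(\Pi)/k^2.$$
For the partition into singletons, the mean is $\Psi(k)$ and $W=k\le m$. Both claims now follow from Chebyshev's inequality. ∎

When $m\kappa(m)/r$ is small, a single resample has too few ties for this lemma. We therefore iterate the bootstrap until enough ties have accumulated, and compare the total bias with the number of iterations.

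**LEMMA 4.3.** *For $2\le m\le r$,*
$$\mathcal B(m,r)\ge c\min\{1,m\kappa(m)/r\}.$$
*If $m\kappa(m)/r\to\infty$, there are nonrandom upper sets $A\subset\mathcal X^m$ with $\mathbb EP_r^m(A)-P^m(A)\to1$.*

*Proof.* Let $\Lambda\ge1$ and $q=\lceil\Lambda m/\kappa(m)\rceil$. For $m$ large in terms of $\Lambda$, Lemma 4.2 applies with $\varepsilon\le C_1/\Lambda^2$. Take $k$ and $A$ from that lemma, and put $a(\Pi)=\Pr\{X^\Pi\in A\}$.

The indicator of $\{X^\Pi\in A\}$ is a monotone function of the values assigned to the blocks of $\Pi$. One step of the chain replaces these at most $m$ independent values by a bootstrap sample. Therefore
$$\mathbb E[a(\Pi_{t+1})\mid\Pi_t]-a(\Pi_t)\le\mathcal B(m,r).\tag{4.11}$$

Suppose first that $m\kappa(m)\le r$, so that $m^2/r\le q$. Let $\tau$ be the first time at which $\Pi_t$ has at most $k-q$ blocks. Before $\tau$ there are at least $2\theta m$ blocks. By (3.8), each truncated loss $\min(L,q)$ up to time $\tau$ has conditional mean at least $cm^2/r$. These truncated losses sum to at most $2q$. Optional stopping, applied to their sum and then to (3.6), gives
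$$\mathbb E\tau\le Cqr/m^2,\qquad\mathbb EW(\Pi_\tau)\le k+Cq\le Cm.$$
These constants do not depend on $\Lambda$. Lemma 4.2 and optional stopping in (4.11) now yield
$$1-C/\Lambda^2\le\mathbb Ea(\Pi_\tau)-a(\Pi_0)\le\mathcal B(m,r)\,\mathbb E\tau.$$
Fix $\Lambda$ so that the left side is at least $1/2$. Then
$$\mathcal B(m,r)\ge cm^2/(qr)\ge cm\kappa(m)/r$$
for all $m$ above a constant.

For bounded $m\ge2$, use $\mathcal B(m,r)\ge\mathcal B(2,r)\ge1/(4r)$. The last bound comes from $U\times U$, where $U$ is an upper set of probability $1/2$.

If $m\kappa(m)>r$, let $m'$ be the largest integer with $m'\kappa(m')\le r$. Then $m'\kappa(m')\ge cr$. If $m'\ge2$, we obtain $\mathcal B(m,r)\ge\mathcal B(m',r)\ge c$. If $m'=1$, then $r$ is bounded and the bound $1/(4r)$ suffices.

Finally, suppose that $m\kappa(m)/r\to\infty$, and hold any $\Lambda\ge1$ fixed. In the first step of the chain, $\mu\ge cm^2/r$, so $\mu/q\to\infty$. By (3.7), $\Pr\{L\ge q\}\to1$. By (3.6), $\mathbb EW(\Pi_1)\le2m$. Lemma 4.2 gives
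$$\mathbb Ea(\Pi_1)-a(\Pi_0)\ge1-3C_1/\Lambda^2-o(1).$$
Extend $A$ to $\mathcal X^m$ by ignoring the last $m-k$ arguments, and let $\Lambda$ grow slowly. ∎

**4.2 Statistics fixed in advance** Combining the two components answers the first question.

**THEOREM 4.1.** *Under (2.1), for all $1\le m\le r$,*
$$\mathcal E(m,r)\asymp\min\Big\{1,\ \sqrt{\frac mr}+\frac{m\kappa(m)}r\Big\}.$$
*In particular, $\mathcal E(m,r)\to0$ if and only if $m\kappa(m)/r\to0$. If $m\kappa(m)/r\to\infty$, then $\mathcal E(m,r)\to1$.*

*Proof.* The upper bound follows from (4.9) and Lemma 4.1. The lower bound and the last assertion follow from (4.10), Lemma 4.3 and $\mathcal E\ge\mathcal B$. For $m=1$, (4.10) alone suffices. ∎

**4.3 Statistics chosen from the data** A statistic chosen from the data can exploit the discrepancy of the whole sample. This lowers the threshold.

**THEOREM 4.2.** *Under (2.1), let $1\le m\le r$ and $u=m\kappa(r)^2/r$. Then*
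$$c\min(1,u)\le\mathcal S(m,r)\le C\sqrt u.$$
*In particular, $\mathcal S(m,r)\to0$ if and only if $u\to0$. If $u\to\infty$, then $\mathcal S(m,r)\to1$.*

*Proof.* Lemma 3.1 and (3.3) give
$$\mathcal S(m,r)\le C\kappa(r)\sum_{s=1}^m(rs)^{-1/2}\le C\sqrt u.$$

For the lower bound, we may assume that $r$ is large, by (4.10). Use Lemma 3.2 with $n=r$. The variable $\sup_{g\in\mathcal G_r}(P_r-P)g$ has mean $\Psi(r)$. Its variance is at most $16b/r$, as in Lemma 4.2. Outside an event of probability $C/\kappa(r)^2\le C/u$, some $g\in\mathcal G_r$ therefore satisfies $(P_r-P)g>\Psi(r)/2$.

For this $g$, consider the upper set
$$A=\Big\{x:\frac1m\sum_{i=1}^mg(x_i)>Pg+\Psi(r)/4\Big\}.$$
Chebyshev's inequality under $P^m$ and under $P_r^m$ gives
$$P_r^m(A)-P^m(A)\ge1-\frac{16(P\Gamma^2+P_r\Gamma^2)}{m\Psi(r)^2}.\tag{4.12}$$
Taking expectations yields $\mathcal S(m,r)\ge1-C/u$. In particular, $\mathcal S(m_*,r)\ge1/2$ for some $m_*\le Cr/\kappa(r)^2$.

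Sections of upper sets are upper sets. Replacing one group of arguments at a time thus shows that $\mathcal S$ is subadditive in $m$. It is also nondecreasing in $m$. Hence
$$\mathcal S(m,r)\ge\frac1{2\lceil m_*/m\rceil}\ge c\min(1,u).\qquad∎$$

**4.4 Scope of the results** We record three complements to the theorems.

**4.4.1 Other distributions** The upper bounds hold for every monotone image of the uniform law, by composing $h$ with the monotone map. In particular, they hold for *every* distribution on the line, with absolute constants.

Some assumption is needed when $d\ge2$. If $P$ is continuous and supported on the line $x_1+x_2=1$ in the plane, distinct samples are incomparable. A monotone statistic can then report whether a tie occurred, and the threshold returns to $\sqrt r$.

**4.4.2 Continuous statistics** Requiring continuity, as in [9], and symmetry does not change $\mathcal B$. Hence it does not change the threshold in Theorem 4.1.

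To see this, approximate an upper set from within, under both laws, by the upper set $K$ generated by a compact subset. The functions $(1-n\operatorname{dist}(\cdot,K))_+$ are continuous and monotone, and they decrease to $1_K$. Averaging them over permutations of the arguments changes neither expectation.

**4.4.3 Regression models** Let the observations be pairs $(x_i,y_i)$ with an arbitrary joint law. Consider the kernel estimate
$$\hat y=\frac{\sum_{i\le m}w(x_i)y_i}{\sum_{i\le m}w(x_i)},$$
where $w\ge0$ is nonrandom and $\hat y=-\infty$ if all weights vanish. For each $t$, the event $\{\hat y>t\}$ is an upper set in the real scores $w(x_i)(y_i-t)$.

Lemma 4.1 with $d=1$ bounds the bias at each $t$, and (4.9) needs no assumptions. The expected $d_\infty$ error of the pairs bootstrap is therefore at most
$$C\{\sqrt{m/r}+(m/r)\sqrt{\log em}\}.$$
The constant is absolute, whatever the covariate dimension, bandwidth, regression function and noise law.

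## 5 Application to anomaly detection

Suppose that $r$ iid nominal anomaly scores are available, each with $d$ channels and law $P$. A new unit, such as an aircraft, produces $m$ further scores. If the unit is nominal, these are independent draws from $P$. A monotone rule $h$ combines them into a single value. Examples are the fraction of exceedances, the longest run of exceedances, and one-sided scan or CUSUM statistics. Algorithm 1 calibrates the rule at a level $\alpha\in(0,1)$.

**Algorithm 1** Bootstrap calibration of an alarm

1. Compute $\hat G_h$ from resamples of size $m$ of the nominal scores.
2. Set $\hat t=\inf\{t:\hat G_h(t)\ge1-\alpha\}$.
3. Declare the new unit anomalous if its value of $h$ exceeds $\hat t$.

Given the nominal scores, the false alarm rate is $\hat\alpha=1-G_h(\hat t)$.

**COROLLARY 5.1.** *Assume (2.1) and $m\le r$.*

*(i) Every monotone rule fixed in advance satisfies*
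$$\mathbb E(\hat\alpha-\alpha)_+\le C\{\sqrt{m/r}+m\kappa(m)/r\}.$$
*If $m\kappa(m)/r\to\infty$, there are such rules with $\hat\alpha\to1$ in probability.*

*(ii) Every monotone rule chosen from the nominal scores satisfies*
$$\mathbb E(\hat\alpha-\alpha)_+\le C\kappa(r)\sqrt{m/r}.$$
*If $m\kappa(r)^2/r\to\infty$, there are such rules with $\hat\alpha\to1$ in probability.*

*Proof.* Since $\hat G_h(\hat t)\ge1-\alpha$, we have $\hat\alpha\le\alpha+d_\infty(\hat G_h,G_h)$. The upper bounds follow from Theorems 4.1 and 4.2.

For the converses, apply Lemma 4.3 and (4.12), respectively, to the reflected observations $(1,\dots,1)-X_i$. Reflect the resulting sets back and take complements. This gives upper sets $A$ with $P^m(A)\to1$ and $P_r^m(A)\to0$ in probability. For $h=1_A$, we then have $\hat t=0$ and $\hat\alpha=P^m(A)$ with probability tending to one. ∎

**5.1 Comparison to existing methods** For a fixed rule, sampling without replacement has no bias and is valid whenever $m=o(r)$ [11]. Theorem 4.1 identifies the part of this range that is lost by sampling with replacement.

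The guarantee of [11] does not cover a rule tuned on the calibration data. For real scores, part (ii) allows arbitrary tuning among monotone rules, without sample splitting, as long as $m=o(r/\log r)$.

## 6 Conclusions

In this paper, the resample sizes for which the bootstrap is valid for all monotone statistics are determined in every dimension. For fixed statistics, the worst-case error is found up to constants. For statistics chosen from the data, the threshold is exact, although our two bounds on the error below it differ by a square.

The results concern the law of a statistic at sample size $m$, and the lower bounds are worst-case statements. They show that continuity and monotonicity cannot justify the ordinary choice $m=r$. For a particular regression method, that choice needs an argument using further properties of the method.

## A General results

For $k$ iid uniform points in $\mathcal X$, let $N(U)$ count the points in $U$. Put $D_k=\sup_U\{N(U)-k|U|\}$, where $U$ ranges over upper sets and $|U|$ denotes volume. We use the known estimate
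$$\mathbb ED_k\asymp\sqrt k\,\rho(k)\qquad(k\ge1).\tag{A.1}$$

For $d=1$ this is the classical order of the Kolmogorov–Smirnov statistic. For $d=2$ it is the up-right matching theorem [10, 13, 15], in its equivalent discrepancy form. For $d\ge3$ it is [5, Theorem 2.3], applied to upper sets, whose entropy exponent is $d-1$; see also [3]. By reflection, $D_k'=\sup_U\{k|U|-N(U)\}$ has the same law as $D_k$. The one-sided and two-sided forms of (A.1) are therefore equivalent.

For a box $B\subset\mathcal X$ and a sample of size $k$ from $P$, define
$$Z_B^+=\sup_Uk(P_k-P)(U\cap B),\qquad Z_B=\sup_Uk|(P_k-P)(U\cap B)|.$$

**LEMMA A.1.** *If $B$ has volume $v$, then $\mathbb EZ_B^2\le Ckv\,\rho(kv)^2$. If also $kv\ge1$, then $\mathbb EZ_B^+\asymp\sqrt{kv}\,\rho(kv)$.*

*Proof.* Suppose first that $P$ is uniform, and let $N=N(B)$. Given $N$, the points in $B$ form a uniform sample after rescaling. Hence
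$$Z_B\le D_N+D_N'+|N-kv|.$$
The Efron–Stein inequality gives $\operatorname{Var}D_n\le n$. By (A.1),
$$\mathbb EZ_B^2\le C\,\mathbb E[N\rho(N)^2]+Ckv.$$
Put $z=\max(1,kv)$. By (2.2), $\rho(N)^2\le C(1+N/z)\rho(kv)^2$. Since $\mathbb EN^2\le2kvz$, the upper bounds follow.

For the lower bound, observe that
$$Z_B^+\ge D_N-(kv-N)_+,\qquad Z_B^+\ge(N-kv)_+.$$
The two positive parts have equal means, so $2\mathbb EZ_B^+\ge\mathbb ED_N$. If $kv\ge1$, the Paley–Zygmund inequality gives $\Pr\{N\ge kv/2\}\ge1/8$. Now apply (A.1) and (2.2).

To pass to general $P$, let $Q,Q'$ be laws with $Q'\ge Q/b$, and write $Q'=Q/b+(1-1/b)R$. Start with a sample $Y$ from $Q$. Independently keep each point with probability $1/b$, and otherwise redraw it from $R$. This produces a sample $Y'$ from $Q'$ with
$$\mathbb E[Q_k'-Q'\mid Y]=(Q_k-Q)/b.$$
With each sample centered at its own law, Jensen's inequality gives $Z_B(Y)\le b\,\mathbb E[Z_B(Y')\mid Y]$, and likewise for $Z_B^+$. By (2.1), this comparison applies in both directions between $P$ and the uniform law. ∎

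**LEMMA A.2.** *For $1\le k,s\le n$, the variable $\omega_s(P_k)$ has a measurable majorant with mean at most $C\kappa(n)/\sqrt{ks}$.*

*Proof.* Cut $(0,1)$ at the points $2^i/(1+2^i)$, $i\in\mathbb Z$. The products of the resulting intervals are boxes $B_j$, $j\in\mathbb Z^d$, with volumes $v_j\asymp2^{-\|j\|_1}$. Write $Z_j=Z_{B_j}$.

Let $g$ be admissible in the definition of $\omega_s$. Put $g_0=g-Pg$ and $M_j=\sup_{B_j}|g_0|\le1$. A positive value of $g_0$ on $B_j$ is a lower bound for $g_0$ throughout $B_{j+(1,\dots,1)}$. A negative value is an upper bound throughout $B_{j-(1,\dots,1)}$. Both boxes have probability comparable to $v_j$. Therefore
$$\sum_jv_jM_j^2\le C\,Pg_0^2\le C/s.$$

On $B_j$ we have $g_0=-M_j+\int_{-M_j}^{M_j}1\{g_0>t\}\,dt$. Hence
$$k|(P_k-P)(g_01_{B_j})|\le3M_jZ_j.$$
Apply the Cauchy–Schwarz inequality to the boxes with $v_j\ge s^{-2}$, and use $M_j\le1$ for the rest. This gives
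$$k\,\omega_s(P_k)\le\frac C{\sqrt s}\Big(\sum_{v_j\ge s^{-2}}\frac{Z_j^2}{v_j}\Big)^{1/2}+3\sum_{v_j<s^{-2}}Z_j.\tag{A.2}$$

The first sum has at most $C(\log es)^d$ terms. By Lemma A.1, its mean is at most
$$Ck\sum_{v_j\ge s^{-2}}\rho(kv_j)^2\le Ck\,\kappa(n)^2.$$
For $d\le2$, the last step uses $\rho(kv_j)\le\rho(n)$. For $d\ge3$, it uses $\rho(kv_j)^2\le1+(kv_j)^{1-2/d}$, the convergence of $\sum_jv_j^{1-2/d}$, and $(\log en)^d\le Cn^{1-2/d}$.

The second sum has mean at most
$$C\sqrt k\,\rho(k)\sum_{v_j<s^{-2}}v_j^{1/2}\le C\sqrt{k/s}\,\rho(k)\sum_jv_j^{1/4}\le C\sqrt{k/s}\,\kappa(n).$$
Taking expectations in (A.2) and applying Jensen's inequality completes the proof. ∎
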